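\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title[Sphere versus annulus]{Sphere versus annulus in the semidefinite
hierarchy for containment of spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

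\begin{document}

\begin{abstract}
The moment hierarchy of Kellner, Theobald, and Trabandt for containment of
spectrahedra confines an auxiliary vector to an annulus with radii
$0<r\le R$. The choice $r<R$ is recommended for numerical reasons. We show
that it changes what the hierarchy can certify, and we quantify the loss.

For a truncated, pointed, strictly feasible spectrahedral cone and a
homogeneous outer pencil, no relaxation with $r<R$ certifies more than
complete positivity does. If the associated linear map is strictly positive
but not completely positive, then the hierarchy with $r=R$ is exact at a
finite order, whereas for $r<R$ its error at order $t$ is
$\Theta(t^{-4}\rho^{2t})$, where $\rho=(R-r)/(R+r)$. For any bounded, strictly
feasible inner spectrahedron, a certificate with $r=R$ gives an error
$O(t^{2N-2}\rho^{2t})$ with $r<R$, where $N\ge1$ is the exponent of the
denominator in the homogenized certificate. This is sharp for every $N$.

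We also treat two non-congruent definite symmetric determinantal
representations of a smooth plane curve that define a bounded spectrahedron.
Here $r=R$ always yields a certificate, while $r<R$ does so if and only if the
curve has a non-real point at infinity.
\end{abstract}

\maketitle

\section{Introduction}

Deciding whether one convex set lies inside another is a basic task of
computational convexity. For sets given by linear matrix inequalities, its
algorithmic study goes back to the matrix cube problem of Ben-Tal and
Nemirovski~\cite{BTN}.

Write $\sym_k$ for the real symmetric $k\times k$-matrices and $\sym_k[x]$ for
the symmetric matrix polynomials in $x=(x_1,\dots,x_n)$. A linear pencil
$A(x)=A_0+\sum_p x_pA_p\in\sym_k[x]$ defines the \emph{spectrahedron}
$S_A=\{x\in\R^n: A(x)\succeq0\}$. We call $A$ \emph{strictly feasible} if
$A(x)\succ0$ for some $x$. Let $B(x)\in\sym_l[x]$ be a second pencil. A
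sufficient condition for $S_A\subseteq S_B$, studied in \cite{HKM,KTT13}, is
that $B(x)=\sum_jW_j^TA(x)W_j$ with constant matrices $W_j$. It expresses
complete positivity of the map $A_p\mapsto B_p$.

Kellner, Theobald, and Trabandt~\cite{KTT} strengthened this criterion to a
hierarchy. They fix radii $0<r\le R$ and apply moment relaxations to
\begin{equation}\label{eq:problem}
  \mu=\inf\{z^TB(x)z \,:\, x\in S_A,\ z\in\T\},\qquad
  \T=\{z\in\R^l: r\le|z|\le R\}.
\end{equation}
This gives non-decreasing lower bounds $\mu_{r,R}(t)$, $t\ge2$, and order $t$
\emph{certifies} containment if $\mu_{r,R}(t)\ge0$. Order two certifies
whenever the complete positivity criterion holds \cite[Theorem~4.9]{KTT}, and
the bounds converge to $\mu$ if $S_A$ is bounded \cite[Theorem~3.3]{KTT}.

The radii do not affect the sign of $\mu$. In the experiments of \cite{KTT}
their choice shifted the certifying order in one example, that of two disks,
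from two on the sphere to three on the annulus. Since $r=R$ caused numerical
difficulties, the authors recommend $r=1$ and $R=2$ \cite[Example~5.1]{KTT}.
We ask how much this choice can cost. The answer is governed by the number
\[
  \rho=\frac{R-r}{R+r},
\]
and for the recommended radii we have $\rho^{2t}=9^{-t}$.

\medskip
\noindent
{\bf Main contributions.} The inner pencil is strictly feasible throughout.

1. Let $S_A$ be bounded. Some order with $r=R$ certifies containment exactly
when $|z|^{2N}z^TB(x)z$ lies in the quadratic module of $A$ for some $N\ge1$.
In that case $\mu_{r,R}(t)\ge-O(t^{2N-2}\rho^{2t})$ for $r<R$; see
Theorem~\ref{thm:upper}.

2. Let $S_A$ be a truncated pointed cone and let $B$ be homogeneous. For
$r<R$ the whole hierarchy then certifies nothing beyond complete positivity,
so \cite[Theorem~4.9]{KTT} cannot be improved on this class at any order. For
\emph{every} strictly positive map that is not completely positive, the
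hierarchy with $r=R$ is exact at a finite order, and the error with $r<R$ is
$\Theta(t^{-4}\rho^{2t})$; see Theorem~\ref{thm:cone} and
Corollary~\ref{cor:cone}.

3. The bound in item~1 is sharp for every $N$, already for $n=3$ and $l=2$;
see Theorem~\ref{thm:sharp}. For the truncated cone over the two disks of
\cite{KTT}, order three is exact on the sphere, and the error on the annulus
is $\Theta(\rho^{2t})$.

4. Let $A$ and $B$ be non-congruent definite symmetric determinantal
representations of a smooth plane curve, with $S_A=S_B$ bounded. Some order
with $r=R$ always certifies containment. For $r<R$ this happens if and only if
the curve has a non-real point at infinity; see Theorem~\ref{thm:plane}. It
fails for an explicit pair of $3\times3$ pencils.

\medskip

For bounded $S_A$, a true containment can escape all orders only if $\mu=0$.
Nearby strict containments are nevertheless affected, and for the maps in
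item~2 we find their certifying order up to an additive constant.

General convergence estimates for such hierarchies are polynomial in $1/t$.
See Huang~\cite{Huang} for matrix inequalities, and the
announcement~\cite{Betal} for optimal worst-case rates under scalar
constraints. Bach and Rudi~\cite{BR} prove exponential upper bounds for
trigonometric polynomials under local optimality conditions, and Baldi and
Ko\v{c}vara~\cite{BK} study examples with geometric convergence numerically.
The idea of deriving lower bounds from the growth of polynomials outside an
interval is due to Stengle~\cite{Stengle}; see also Baldi and Slot~\cite{BS}.
We use a two-variable growth estimate, which is what makes the powers of $t$
match. Item~4 parallels Scheiderer's results on sums of squares on affine
curves \cite{Sch00,Sch03}, and its proof borrows from them. We know of no
earlier theoretical analysis of the role of the radii.

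Section~\ref{sec:prelim} describes the certificates and the polynomial
inequalities that we need. Section~\ref{sec:upper} transfers certificates from
the sphere to the annulus. Section~\ref{sec:cones} deals with cones and
positive maps, and Section~\ref{sec:plane} with plane curves.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of
matrices, and we abbreviate
\[
  s=z^Tz,\qquad F=F(x,z)=z^TB(x)z .
\]
The pencil $A$ is always strictly feasible. The constant $C$ may change from
line to line. Like all implied constants, it may depend on the pencils and the
radii, but not on the order $t$ or on the accuracy $\eps$.

\subsection{The hierarchy and its certificates}

Let $Q_t$ be the convex cone of all polynomials
\begin{equation}\label{eq:Q}
  |P_0|^2+(s-r^2)|P_1|^2+(R^2-s)|P_2|^2+\tr(V^TAV).
\end{equation}
Here the $P_i$ are vectors of any length over $\R[x,z]$, and $V$ is a matrix
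over $\R[x,z]$ with $k$ rows. The degree of $P_0$ is at most $t$, and the
degrees of $P_1,P_2,V$ are at most $t-1$. Let $M_t\subseteq Q_t$ be the
subcone with $P_1=P_2=0$. Then $M=\bigcup_tM_t$ is the quadratic module of $A$
in $\R[x,z]$. Multiplication by a sum of squares of degree $2j$ maps $Q_t$
into $Q_{t+j}$ and $M_t$ into $M_{t+j}$.

The moment and localizing matrices of a linear functional $L$ on
$\R[x,z]_{\le2t}$ are positive semidefinite exactly when $L\ge0$ on $Q_t$.
Thus the relaxation of \cite{KTT} is
\[
  \mu_{r,R}(t)=\inf\{L(F): L(1)=1,\ L\ge0\text{ on }Q_t\}.
\]
The next two lemmas are standard.

\begin{lemma}\label{lem:dual}
The cones $Q_t$ and $M_t$ are closed. For $\lambda\in\R$, we have
$\mu_{r,R}(t)\ge\lambda$ if and only if $F-\lambda\in Q_t$.
\end{lemma}

\begin{proof}
Take a ball $D\subset\R^n$ on which $A\succ0$, and restrict all polynomials to
$D\times\T$. If $r=R$, the two middle terms of \eqref{eq:Q} disappear. Write
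the remaining terms with positive semidefinite Gram matrices in bases of the
restricted spaces. The integral over $D\times\T$ is positive unless all Gram
matrices vanish. Hence convergent sequences have bounded Gram matrices, and
the cone of restrictions is closed. For $r<R$, restriction is injective. For
$r=R$, its kernel consists of the multiples of $s-r^2$ of degree at most $2t$,
and these lie in $Q_t$. So $Q_t$ is closed. The argument for $r<R$ also
applies to $M_t$.

If $F-\lambda\notin Q_t$, there is $L\ge0$ on $Q_t$ with $L(F-\lambda)<0$.
Adding a small multiple of an evaluation at a feasible point makes $L(1)>0$.
So $\mu_{r,R}(t)<\lambda$. The converse is clear.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $r=R$. If $s^NF\in M_t$, then $\mu_{r,r}(t)\ge0$. Conversely, if
$\mu_{r,r}(t)\ge0$ for some $t$, then $s^NF\in M$ for some $N\ge1$.
\end{lemma}

\begin{proof}
By scaling, let $r=1$. The first claim holds because $s-1$ divides $s^NF-F$.
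For the second, Lemma~\ref{lem:dual} gives
$F=\sum_ip_i^2+\sum_jV_j^TAV_j$ on $\R^n\times\T$, with polynomial vectors
$V_j$. After averaging over $\pm z$, each $p_i$ and each $V_j$ can be taken
even or odd in $z$. Multiplying their components by powers of $s$ makes them
homogeneous in $z$. Multiplying the summands by further powers of $s$ brings
them to a common degree $2N+2\ge4$ in $z$. The resulting sum lies in $M$, and
it equals $s^NF$ by homogeneity.
\end{proof}

We use the Positivstellensatz of Scherer and Hol~\cite{SH}. Its Archimedean
hypothesis holds for bounded spectrahedra by Klep and Schweighofer~\cite{KS}.

\begin{prop}\label{prop:psatz}
Let $S_A$ be bounded. Let $G$ be either $A$, in the variables $x$, or
$\diag(A,s-r^2,R^2-s)$, in the variables $(x,z)$. Every symmetric matrix
polynomial that is positive definite on $\{G\succeq0\}$ has the form
$U^TU+\sum_jW_j^TGW_j$ with matrix polynomials $U,W_j$.
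\end{prop}

\subsection{Polynomial inequalities}

Let $r<R$ and $p\in\R[u]$. If $p\ge0$ on $[0,\infty)$, then
$p=\sigma_0+u\sigma_1$ with sums of squares $\sigma_i$. Hence $p(s)$ is a sum
of squares in $z$. If $p\ge0$ on $[r^2,R^2]$, the Markov--Luk\'acs theorem
gives $p=(u-r^2)\sigma_1+(R^2-u)\sigma_2$ with $\deg\sigma_i\le\deg p$. Hence
$p(s)\in Q_{\deg p+1}$.

Let $T_m$ be the Chebyshev polynomial of degree $m$ for the interval
$[r^2,R^2]$, scaled so that $T_m(0)=1$. Then
\begin{equation}\label{eq:cheb}
  T_m(u)=\prod_{i=1}^m\Bigl(1-\frac u{u_i}\Bigr)\ \text{ with }
  u_i\in(r^2,R^2),\qquad
  \max_{[r^2,R^2]}|T_m|=\frac2{\rho^m+\rho^{-m}}\le2\rho^m .
\end{equation}

For a finite union $K$ of non-degenerate compact intervals, let $\gamma_K$ be
the Green function of $\C\setminus K$ with pole at infinity. It is continuous
on $\C$ and vanishes exactly on $K$. Siciak's product formula
\cite[Theorem~5.1.8]{Klimek} gives the following Bernstein--Walsh inequality.

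\begin{prop}\label{prop:siciak}
Let $K,K'$ be such sets, and let $p(\tau,\zeta)$ have total degree at most
$t$. Then
\[
  |p(\tau,\zeta)|\le\exp\bigl(t\max\{\gamma_K(\tau),\gamma_{K'}(\zeta)\}\bigr)
  \max_{K\times K'}|p| \qquad\text{for all }(\tau,\zeta)\in\C^2 .
\]
\end{prop}

This inequality extends to vector-valued polynomials by pairing with a unit
vector, and so do the classical inequalities of Bernstein and Markov.

We take $K'=E:=[-R,-r]\cup[r,R]$. For $|u|<r^2$ put
\begin{equation}\label{eq:beta}
  \beta(u)=\frac{\sqrt{R^2-u}-\sqrt{r^2-u}}{\sqrt{R^2-u}+\sqrt{r^2-u}},
  \quad\text{so}\quad \beta(0)=\rho,\quad
  \frac{\beta'(u)}{\beta(u)}=\frac1{\sqrt{(r^2-u)(R^2-u)}} .
\end{equation}
This is the inverse Joukowski map of $[r^2,R^2]$, and therefore
$\gamma_E(\zeta)=-\frac12\log|\beta(\zeta^2)|$. Set $a=r/2$, and let
$\gamma_0>0$ be the minimum of $\gamma_E$ on the disk $|\zeta|\le a$.
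By~\eqref{eq:beta},
\begin{equation}\label{eq:betabound}
  |\beta(\zeta^2)|^{-t}\le C\rho^{-t}\qquad
  \text{if }\zeta\in[-a,a]\ \text{ or }\ |\zeta|\le a/\sqrt t .
\end{equation}

\section{From the sphere to the annulus}\label{sec:upper}

By Lemma~\ref{lem:sphere}, a certificate on the sphere is a certificate with a
denominator $s^N$. On the annulus this denominator can be removed up to an
exponentially small error.

\begin{thm}\label{thm:upper}
Let $S_A$ be bounded, let $r<R$, and suppose that $s^NF\in M$ for some
$N\ge1$. Then $\mu_{r,R}(t)\ge-C\,t^{2N-2}\rho^{2t}$ for all large $t$.
\end{thm}

Approximating $s^{-N}$ by a polynomial only gives an error of about $\rho^t$.
The following lemma lets us square it.

\begin{lemma}\label{lem:square}
Let $y\in\R[x,z]$ and $\alpha,\delta>0$. Let $e\in\R[u]$ satisfy
$|e|\le\delta$ on $[r^2,R^2]$. Then
\[
  \alpha y^2+e(s)\,y+\frac{\delta^2}{4\alpha}\in Q_{\deg e+\deg y+1}.
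\]
\end{lemma}

\begin{proof}
The polynomial equals
$\sum_\pm\frac{\alpha}{2\delta}\bigl(\delta\pm e(s)\bigr)
\bigl(y\pm\frac\delta{2\alpha}\bigr)^2$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:upper})]
Let $m$ be large and odd. Let $p$ be the Taylor polynomial of $1/T_m$ at $0$
of degree $N-1$, and put $e=pT_m$. Then $u^N$ divides $1-e$.
By~\eqref{eq:cheb}, the $j$-th Taylor coefficient of $1/T_m$ is positive and
at most $\binom{m+j-1}{j}r^{-2j}$. Hence
\[
  \delta:=\max_{[r^2,R^2]}|e|=O(m^{N-1}\rho^m).
\]
On $[0,r^2]$ we have $0<p\le1/T_m$, so $e\le1$. On $[r^2,R^2]$ we have
$e\le\delta\le1$. On $[R^2,\infty)$ we have $e<0$, because $m$ is odd. Thus
$1-e(s)=s^N\sigma$ with a sum of squares $\sigma\in\R[z]$.

Fix $c>0$ with $0\le cF\le1$ on $S_A\times\T$. Put
\[
  y=F(1-cF)^2,\qquad b=2c-c^2F-\tfrac c2(1-cF)^4 .
\]
Then $F=y+\frac c2y^2+F^2b$, and so
\[
  F+\frac{\delta^2}{2c}
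  =\sigma(1-cF)^2\,s^NF
  +\Bigl(\frac c2y^2+e(s)\,y+\frac{\delta^2}{2c}\Bigr)+F^2b .
\]
The first summand lies in $Q_{m+O(1)}$ by assumption, and so does the second
by Lemma~\ref{lem:square}. The polynomial $b$ does not depend on $m$ and is at
least $c/2$ on $S_A\times\T$. So the third summand lies in $Q_{O(1)}$ by
Proposition~\ref{prop:psatz}. Now take $m=t-O(1)$.
\end{proof}

\section{Positive maps and the collapse of the hierarchy}\label{sec:cones}

\subsection{Truncated cones}\label{sec:setting}

Let $\tA(x)=\sum_px_p\tA_p$ and $B(x)=\sum_px_pB_p$ be homogeneous pencils.
We assume that $\tA$ is strictly feasible and that
$\tA_1,\dots,\tA_n$ are linearly independent, so the cone $S_{\tA}$ is
pointed. In this section the inner pencil is
\[
  A(x)=\tA(x)\oplus(1-h(x)),\qquad h(x)=\tr\tA(x).
\]
Then $S_A$ is bounded and $h\in M_1$.

The linear map $\Phi:\tA(x)\mapsto B(x)$ is positive if and only if
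$S_A\subseteq S_B$, and in that case $\mu=0$. We call $\Phi$ \emph{strictly
positive} if $B(x)\succ0$ for all $x\in S_A\setminus\{0\}$. It is
\emph{completely positive} if $B=\sum_jW_j^T\tA W_j$ with constant real
matrices $W_j$; see \cite{HKM}. The pencils $B$ of this form make up a closed
cone, since the value of $B$ at a point with $\tA\succ0$ bounds
$\sum_j|W_j|^2$.

\begin{thm}\label{thm:cone}
Let $r<R$, and suppose that $\Phi$ is not completely positive.
\begin{enumerate}
\item There is $c>0$ with $\mu_{r,R}(t)\le-c\,t^{-4}\rho^{2t}$ for all
$t\ge2$.
\item If $\Phi$ is strictly positive, then for all large $t$ we have
\[
  \mu_{1,1}(t)=0\qquad\text{and}\qquad\mu_{r,R}(t)\ge-C\,t^{-4}\rho^{2t}.
\]
\end{enumerate}
\end{thm}

For fixed $\tA$, the hypotheses of (2) define an open set of homogeneous
pencils $B$. We note three consequences before giving the proof.

\begin{cor}\label{cor:cone}
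Let $r<R$.
\begin{enumerate}
\item Some order certifies $S_A\subseteq S_B$ if and only if $\Phi$ is
completely positive.
\item Let $\Phi$ be strictly positive and not completely positive. As
$\eps\downarrow0$, the least order that certifies
$S_A\subseteq S_{B+\eps I}$ is
\[
  \frac{\log(1/\eps)-4\log\log(1/\eps)}{2\log(1/\rho)}+O(1).
\]
With equal radii this order stays bounded.
\item Suppose that $\Phi$ is not completely positive, and let $\lambda\ge0$.
For the untruncated pair $(\tA,B+\lambda I)$, every relaxation has the value
$-\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
To (1): Complete positivity gives $F\in M_2$. The converse follows from
Theorem~\ref{thm:cone}(1).

\noindent To (2): If $F+\eps r^2\in Q_t$, then $F+\eps s\in Q_t$, and this
implies $F+\eps R^2\in Q_t$. So the least order satisfies
$t^{-4}\rho^{2t}=\Theta(\eps)$. Now take logarithms. The last claim follows
from $\mu_{1,1}(t)=0$.

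\noindent To (3): Take $L$ feasible for the truncated pair with $L(F)<0$. For
$\tau>0$, the functional $p\mapsto L(p(\tau x,z))$ is feasible for $\tA$. Its
value at $F+\lambda s$ is at most $\tau L(F)+\lambda R^2$.
\end{proof}

\subsection{The lower bound}

Suppose that $F+\eps\in Q_t$ with $0\le\eps\le1$, and put
\[
  \eta=\sqrt\eps\,\rho^{-t}.
\]
Separating the two blocks of $A$, we can write
\begin{equation}\label{eq:cert}
  F+\eps=H+\tr(V^T\tA V),\qquad H=\sum_{i=0}^3g_iP_i^TP_i,
\end{equation}
where $(g_0,g_1,g_2,g_3)=(1,\,s-r^2,\,R^2-s,\,1-h)$. Let $H'$ be the part of
$H$ that is homogeneous of degree one in $x$. The corresponding part
of~\eqref{eq:cert} reads
\begin{equation}\label{eq:linear}
  F(x,z)=H'(x,z)+\tr\bigl(V(0,z)^T\tA(x)V(0,z)\bigr).
\end{equation}
We examine this identity near $z=0$, inside the hole of the annulus.

\begin{lemma}\label{lem:key}
For $x\in S_A$, unit vectors $v\in\R^l$, and complex $\zeta$ with
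$|\zeta|\le a$, we have
\[
  |\beta(\zeta^2)^t\,H'(x,\zeta v)|\le C\sqrt\eps .
\]
Moreover, $|V(0,\zeta v)|^2\le C(\zeta^2+\eta)$ for $\zeta\in[-a,a]$.
\end{lemma}

\begin{proof}
The vector polynomial $p_i(\tau,\zeta)=(g_iP_i)(\tau x,\zeta v)$ has total
degree at most $t+1$. All summands in \eqref{eq:cert} are nonnegative on
$S_A\times\T$, so $|g_iP_i|^2\le g_i\,(F+\eps)$ there. Thus $|p_i|\le C$ on
$[0,1]\times E$, and $|p_i|\le C\sqrt\eps$ on $\{0\}\times E$.

Fix $\kappa\in(0,\frac12)$ such that $\gamma_{[0,1]}(\tau)\le\gamma_0$ for
$|\tau|\le\kappa$. For these $\tau$ and for $|\zeta|\le a$,
Proposition~\ref{prop:siciak} gives
$|p_i(\tau,\zeta)|\le C|\beta(\zeta^2)|^{-t/2}$. Now use Cauchy's estimate in
$\tau$, and apply the proposition also to $p_i(0,\zeta)$. We obtain
\[
  |\partial_\tau p_i(0,\zeta)|\le C|\beta(\zeta^2)|^{-t/2},\qquad
  |p_i(0,\zeta)|\le C\sqrt\eps\,|\beta(\zeta^2)|^{-t/2}.
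\]
The functions $1/g_i(\tau x,\zeta v)$ and their $\tau$-derivatives are bounded
on this bidisk. Since $H'(x,\zeta v)$ is the derivative of
$\sum_ip_i^Tp_i/g_i$ at $\tau=0$, the first claim follows.

For the second claim, evaluate \eqref{eq:linear} at a fixed $x\in S_A$ with
$\tA(x)\succ0$, and use~\eqref{eq:betabound}.
\end{proof}

Write $V(0,z)=V_0+V_1(z)+V_2(z)+\cdots$ with $V_j$ homogeneous of degree $j$.

\begin{proof}[Proof (of Theorem~\ref{thm:cone}(1))]
We have $\mu_{r,R}(t)\le0$. By Lemma~\ref{lem:dual}, it suffices to bound
$t\sqrt\eta$ below by a positive constant for every
certificate~\eqref{eq:cert}. So we may assume $\sqrt\eta\le a/(4t)$.

Lemma~\ref{lem:key} gives $|V_0|\le C\sqrt\eta$. Fix a unit vector $v$ and put
$U(\zeta)=(V(0,\zeta v)-V_0)/\zeta$. Then $|U(\zeta)|\le C$ for real $\zeta$
with $\sqrt\eta\le|\zeta|\le a$. Let $\omega$ be the maximum of $|U|$ on
$[-a,a]$. Bernstein's inequality gives $|U'|\le2t\omega/a$ on $[-a/2,a/2]$.
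Hence
\[
  \omega\le C+\sqrt\eta\cdot 2t\omega/a\le C+\omega/2 .
\]
So $\omega$ is bounded, and $|V_2(v)|=|U'(0)|\le Ct$.

Let $x\in S_A$. By Lemma~\ref{lem:key}, \eqref{eq:betabound}, and Cauchy's
estimate on $|\zeta|=a/\sqrt t$, the coefficient of $\zeta^2$ in
$H'(x,\zeta v)$ is $O(t\eta)$. Comparing the terms of degree two in $z$
in~\eqref{eq:linear} gives
\[
  \bigl|v^TB(x)v-\tr\bigl(V_1(v)^T\tA(x)V_1(v)\bigr)\bigr|
  \le Ct\eta+C|V_0|\,|V_2(v)|\le Ct\sqrt\eta .
\]
The columns of $V_1(v)$ have the form $W_jv$ with constant matrices $W_j$.
Thus $B-\sum_jW_j^T\tA W_j$ has norm at most $Ct\sqrt\eta$ everywhere on
$S_A$. But $B$ has positive distance from the closed cone of such sums.
\end{proof}

\subsection{The upper bound}

The averaging in the next proof goes back to Reznick~\cite{Reznick}. For
symmetric extensions of quantum states it appears in~\cite{NOP}.

\begin{lemma}\label{lem:strict}
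Let $\Phi$ be strictly positive. There are $c,\lambda>0$ and an even $N\ge2$
such that $F_c=F-2csh$ satisfies $s^NF_c\in M$ and $\lambda sh\pm F_c\in M$.
\end{lemma}

\begin{proof}
By compactness, there is $c>0$ with $B\succeq3chI$ on $S_{\tA}$. Put
$B'=B-2chI$. For large even $N$, the pencil
\[
  B''=B'-\frac{\tr B'}{2N+2+l}\,I
\]
is positive semidefinite on $S_{\tA}$. By semidefinite duality, each linear
form $w^TB''(x)w$ with $w\in\R^l$ equals $\tr(S\tA(x))$ for some $S\succeq0$.
For a standard Gaussian vector $w$, splitting $w$ along $z$ and $z^\perp$
gives
\begin{align*}
  \mathbb E\bigl[(w^Tz)^{2N+2}\,w^TB''w\bigr]
  &=(2N+1)!!\;s^N\bigl((2N+2)\,z^TB''z+s\tr B''\bigr)\\
  &=(2N+1)!!\,(2N+2)\,s^NF_c .
\end{align*}
The integrand lies in the closed convex cone $M_{N+2}$. Hence so does $s^NF_c$.

By linear independence of the $\tA_p$, we have $F_c=\tr(S(z)\tA(x))$ for a
symmetric matrix $S(z)$ of quadratic forms. In the monomials $y_iz_j$, the
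form $y^T(\lambda sI\pm S(z))y$ has a Gram matrix $\lambda I\pm\Gamma$ with
$\Gamma$ fixed. So for large $\lambda$ both matrices $\lambda sI\pm S(z)$ have
the form $V(z)V(z)^T$. This proves the second claim.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:cone}(2))]
Since $s^NF=s^NF_c+2cs^{N+1}h\in M$, the claim on $\mu_{1,1}$ follows from
Lemma~\ref{lem:sphere}.

Let $m$ be large, and put $j=\lfloor m/(4N)\rfloor$ and $b=3R^2$. Define the
Fej\'er polynomial $\varphi$ by
\[
  \varphi(b\sin^2\theta)
  =\Bigl(\frac{\sin((2j+1)\theta)}{(2j+1)\sin\theta}\Bigr)^2 .
\]
It is the square of a polynomial of degree $j$, and $\varphi(0)=1$. On $[0,b]$
we have $\varphi\le1$ and $u\varphi(u)\le b/(2j+1)^2$. For $u\ge b$ we have
$\varphi(u)\le(4u/b)^{2j}$, by the usual bound for Chebyshev polynomials
outside $[-1,1]$.

Put $\psi=(1+\varphi)^N-1$. The binomial theorem gives
\begin{equation}\label{eq:smooth}
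  F_c+\lambda sh\,\psi(s)
  =\Bigl(\frac{1-\varphi(s)}s\Bigr)^{N}s^NF_c
  +\sum_{i=1}^N\binom Ni\varphi(s)^i\bigl(\lambda sh-(-1)^iF_c\bigr).
\end{equation}
By Lemma~\ref{lem:strict}, this polynomial lies in $M_{2m+O(1)}$.

On $[0,b]$ we have $\psi\le2^N\varphi$. So $\lambda u\psi(u)\le K/m^2$ there,
with $K$ independent of $m$. Let $e=2Km^{-2}T_m^2$. We claim that, for large
$m$,
\[
  p(u):=cu+e(u)-\lambda u\psi(u)\ge0\qquad\text{for all }u\ge0 .
\]
If $u\le K/(cm^2)$, then $T_m(u)^2\ge(1-u/r^2)^{2m}\ge\frac12$, so
$e(u)\ge K/m^2$. If $K/(cm^2)\le u\le b$, then $cu\ge K/m^2$. Finally, let
$u\ge b$ and put $\xi=2u/b\ge2$. Every factor in \eqref{eq:cheb} has modulus
at least $\xi$, so $e(u)\ge2Km^{-2}\xi^{2m}$. On the other hand,
$\varphi(u)\le\xi^{4j}$, so $\lambda u\psi(u)\le C\xi^{m+1}$. This proves the
claim, and hence $h\,p(s)\in M_{2m+1}$.

Let $\delta=8Km^{-2}\rho^{2m}$. Then $|e|\le\delta$ on $[r^2,R^2]$. With
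$\eps=\delta^2/(4cr^2)$ we have
\begin{align*}
  F+\eps={}&\bigl(F_c+\lambda sh\,\psi(s)\bigr)+h\,p(s)
  +cs(h-h^2)+c(s-r^2)h^2\\
  &+\bigl(cr^2h^2-e(s)h+\eps\bigr).
\end{align*}
Note that $h-h^2=(1-h)^2h+h^2(1-h)\in M$. By \eqref{eq:smooth} and
Lemma~\ref{lem:square}, every summand lies in $Q_{2m+O(1)}$. Taking
$2m=t-O(1)$ gives $\eps=O(t^{-4}\rho^{2t})$.
\end{proof}

\subsection{Two disks and their symmetric powers}

We now show that Theorem~\ref{thm:upper} is sharp. Let $d\ge2$. Identify
$x\in\R^3$ with a matrix in $\sym_2$, and put
\begin{equation}\label{eq:spin}
  B(x)=x,\qquad
  \tA(x)=\frac1d\sum_{i=1}^dI^{\otimes(i-1)}\otimes x\otimes I^{\otimes(d-i)}
  \Big|_{\operatorname{Sym}^d\R^2}.
\end{equation}
If $x$ has eigenvalues $\lambda_1,\lambda_2$, then $\tA(x)$ has eigenvalues
$(i\lambda_1+(d-i)\lambda_2)/d$ for $0\le i\le d$. So both pencils define the
same cone, and the assumptions of Section~\ref{sec:setting} hold. For $d=2$,
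suitable coordinates give
\[
  \tA(x)=\begin{bmatrix}x_3&0&x_1\\0&x_3&x_2\\x_1&x_2&x_3\end{bmatrix},
  \qquad
  B(x)=\begin{bmatrix}x_3+x_1&x_2\\x_2&x_3-x_1\end{bmatrix}.
\]
At $x_3=1$ these are the two pencils of the unit disk in
\cite[Example~5.1]{KTT}.

\begin{thm}\label{thm:sharp}
For the truncated cone given by \eqref{eq:spin}, we have $s^{d-1}F\in M$ and
$\mu_{1,1}(d+1)=0$. For every fixed $r<R$,
\[
  -\mu_{r,R}(t)=\Theta\bigl(t^{2d-4}\rho^{2t}\bigr)\qquad(t\to\infty).
\]
\end{thm}

\begin{proof}
We have $s^{d-1}F=(z^{\otimes d})^T\tA(x)\,z^{\otimes d}\in M_{d+1}$. By
Lemma~\ref{lem:sphere} and Theorem~\ref{thm:upper}, only the lower bound on
the error remains. Consider a certificate~\eqref{eq:cert} with $t$ large. We
must bound $\eta/t^{d-2}$ below, so we may assume $\eta\le t^{d-2}$. Call a
quantity \emph{negligible} if it is $O(t^C\rho^{t/2})$.

For a unit vector $v$, let $\Pi_v$ be the orthogonal projection of
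$\operatorname{Sym}^d\R^2$ onto the complement of $v^{\otimes d}$. Put
$x_v=\frac2{d+1}(I-vv^T)\in S_A$. Then $F(\tau x_v,\zeta v)=0$ and
$\tA(x_v)\succeq\frac2{d(d+1)}\Pi_v$. Fix $\kappa\in(0,1)$ so small that
$\gamma_{[\kappa,1]}(0)\le\gamma_0$. By~\eqref{eq:cert},
\[
  |\Pi_vV(\tau x_v,\zeta v)|\le C\sqrt\eps
  \qquad\text{for }(\tau,\zeta)\in[\kappa,1]\times E .
\]
Proposition~\ref{prop:siciak} and \eqref{eq:betabound} yield
\[
  |\Pi_vV(0,\zeta v)|\le C\sqrt\eps\,\rho^{-t/2}=C\eta\,\rho^{t/2}
  \qquad\text{for }|\zeta|\le a/\sqrt t .
\]
By Cauchy's estimate, $\Pi_vV_j(v)$ is negligible for $j<d$, uniformly in $v$.

Let $U$ be a form of degree $j<d$ with values in $\operatorname{Sym}^d\R^2$.
Suppose that $U(z)$ is a multiple of $z^{\otimes d}$ for all $z\ne0$. Its two
extreme coordinates then satisfy $U_0z_2^d=U_dz_1^d$. So $z_1^d$ divides
$U_0$, which forces $U_0=0$ and hence $U=0$. By equivalence of norms, every
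form $U$ of degree $j<d$ therefore satisfies
\[
  \max_{|v|=1}|U(v)|^2\le C\int_{|v|=1}|\Pi_vU(v)|^2\,dv .
\]
Summing over the columns of $V_j$ shows that $V_j(v)$ is negligible for $j<d$.

By Lemma~\ref{lem:key} and Markov's inequality, $|V_j(v)|=O(t^C)$ for
$j\le2d-2$. If $i+j\le2d-2$, then $\min\{i,j\}<d$. So the polynomial
$\tr(V(0,\zeta v)^TV(0,\zeta v))$ has negligible coefficients up to degree
$2d-2$. Now evaluate \eqref{eq:linear} at $x^*=I/(d+1)\in S_A$:
\[
  (d+1)H'(x^*,\zeta v)=\zeta^2-\tr\bigl(V(0,\zeta v)^TV(0,\zeta v)\bigr).
\]
By \eqref{eq:beta}, for fixed $j$ the coefficient of $u^j$ in $\beta(u)^t$ is
$(1+o(1))\,\rho^t\,t^j/((rR)^jj!)$. Hence the coefficient of $\zeta^{2d-2}$ in
$(d+1)\beta(\zeta^2)^tH'(x^*,\zeta v)$ is
\[
  (1+o(1))\,\frac{\rho^t\,t^{d-2}}{(rR)^{d-2}(d-2)!}\,.
\]
By Lemma~\ref{lem:key} and Cauchy's estimate on $|\zeta|=a$, it is at most
$C\sqrt\eps$. Thus $t^{d-2}\le C\eta$.
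\end{proof}

In particular, the maps given by \eqref{eq:spin} are not completely positive.
Replacing $B$ by $B+\delta hI$ with a small $\delta>0$ gives instances of
Theorem~\ref{thm:cone}(2).

\section{Determinantal representations of plane curves}\label{sec:plane}

The obstruction in Section~\ref{sec:cones} sits at the apex of a cone. We now
show that sphere and annulus also differ on planar sets with smooth boundary.
There the obstruction sits at infinity.

\subsection{The classification}

Let $n=2$, and let $A,B\in\sym_k[x]$ be pencils with $A_0,B_0\succ0$ and
$\det A=\det B=f$. For $e\in\C^3$ write $A[e]=e_0A_0+e_1A_1+e_2A_2$, and
likewise for $B$. We assume that the form $\det A[e]$ has no singular zero in
$\PP^2(\C)$. It then defines a smooth irreducible curve $X$ of degree $k$.

Both pencils define the same spectrahedron $S$, namely the closure of the
component of $\{f\ne0\}$ that contains the origin. We assume that $S$ is
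bounded. Then $k\ge2$ and $\mu=0$. The pencils are \emph{congruent} if
$B=P^TAP$ for a constant real matrix $P$. The curve has $2^g$ congruence
classes of such representations, where $g=\binom{k-1}2$; see~\cite{PSV}.

\begin{thm}\label{thm:plane}
In this setting, suppose that $A$ and $B$ are not congruent. Let $\nu$ be the
number of non-real points of $X$ on the line at infinity, counted with
intersection multiplicity.
\begin{enumerate}
\item We have $\mu_{1,1}(t)=0$ for all large $t$.
\item If $r<R$ and $\mu_{r,R}(t)=0$, then $\nu(t-2)\ge k-1$.
\item The following are equivalent:
\begin{enumerate}
\item $\nu>0$;
\item $B=U^TU+\sum_jW_j^TAW_j$ with matrix polynomials $U,W_j$ in $x$;
\item there is $t$ with $\mu_{r,R}(t)=0$ for all $r<R$;
\item there are $t$ and $r<R$ with $\mu_{r,R}(t)=0$.
\end{enumerate}
\end{enumerate}
\end{thm}

Condition (b) asks for a certificate of the alternative hierarchy without
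auxiliary variables in \cite[Section~3.3]{KTT}.

\begin{example}\label{ex:cubic}
Let
\begin{align*}
  A(x)&=\begin{bmatrix}14+x_1&-6&-6\\-6&14+x_2&-6\\-6&-6&14-x_1-x_2
  \end{bmatrix},\\
  B(x)&=\begin{bmatrix}14+x_1&9&9\\9&14+x_2&9\\9&9&14-x_1-x_2\end{bmatrix}.
\end{align*}
Both constant terms are positive definite. The diagonal entries
$y_1,y_2,y_3$ sum to $42$, so $S$ is bounded. Both determinants equal
$y_1y_2y_3-1944$. The cubic is smooth because $1944\notin\{0,14^3\}$, and its
three points at infinity are real.

A congruence would fix $\diag(x_1,x_2,-x_1-x_2)$. Looking at the kernels of
this pencil shows that $P$ is diagonal, with entries $\pm1$. This is
impossible since $6\ne9$. So the containment is certified on the sphere, but
on no annulus with $r<R$, at any order.
\end{example}

We recall some classical facts \cite{Beauville,Vinnikov}. The derivative of
the determinant in direction $e$ is
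\[
  h_e=\tr(A[e]\adj A)=\tr(B[e]\adj B).
\]
By smoothness, $A$ has corank one at every point of $X$. There $\adj A$ is a
nonzero multiple of $uu^T$, where $u$ spans the kernel, and the numbers
$u^TA_pu$, $p=0,1,2$, do not all vanish. The same holds for $B$. The kernels
form line bundles $K_A$ and $K_B$ on $X$. The adjugates trivialize
$K_A^{\otimes2}(k-1)$ and $K_B^{\otimes2}(k-1)$, so $\deg K_A=\deg K_B$.

If $K_A\cong K_B$ over $\R$, then the pencils are congruent. Indeed, they are
minimal free resolutions of the section modules of the dual bundles. So
$PA=BP'$ with constant invertible real matrices $P,P'$. After normalizing
$A_0=B_0=I$ we get $P=P'$. Then $P^TP$ commutes with $A$, and the orthogonal
polar factor of $P$ is a congruence.

\subsection{The obstruction at infinity}

\begin{proof}[Proof (of Theorem~\ref{thm:plane}(2))]
By Lemma~\ref{lem:dual}, $F=H+\sum_jV_j^TAV_j$ with polynomial vectors $V_j$
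of degree at most $t-1$ and with $H\ge0$ on $\R^2\times\T$. Let
$x\in\partial S$, let $v$ be a unit vector in $\ker B(x)$, and let
$\zeta\in[r,R]$. At $(x,\zeta v)$ we have $F=0$. Hence $AV_j=0$ and $H=0$
there, and so $\nabla_xH=0$. Differentiation gives
\[
  \sum_jV_j(x,\zeta v)^TA_pV_j(x,\zeta v)=\zeta^2\,v^TB_pv
\]
for $p=1,2$. Since $AV_j=0$ and $Bv=0$, this also holds for $p=0$.

These are polynomial identities in $\zeta$, and they hold on an interval
because $r<R$. Since $A_0\succ0$, comparing highest and lowest coefficients
shows that each $V_j(x,\zeta v)$ is homogeneous of degree one in $\zeta$. Thus
$V_j(x,\zeta v)=\zeta W_j(x)v$, where $W_j(x)z$ is the part of $V_j$ that is
linear in $z$. Note that $\deg W_j\le t-2$. On $\partial S$ we obtain
\[
  AW_j\adj B=0,\qquad
  \sum_j\tr(W_j^TA_pW_j\adj B)=\tr(B_p\adj B)\quad(p=0,1,2).
\]
As $\partial S$ is infinite and $X$ is irreducible, these identities hold on
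the whole affine part of~$X$.

So $W_j$ induces a real rational section $\phi_j$ of $K_A\otimes K_B^{-1}$. It
is regular on the affine part, and its poles are bounded by $t-2$ times the
divisor at infinity. In local generators $u$ of $K_A$ and $v$ of $K_B$, write
$\phi_j(v)=c_ju$. Then
\begin{equation}\label{eq:sections}
  \Bigl(\sum_jc_j^2\Bigr)\,u^TA_pu=v^TB_pv\qquad(p=0,1,2).
\end{equation}
Near a real point at infinity, take $u$ and $v$ real. The case $p=0$ shows
that the $c_j$ are bounded on the real branch, so they have no pole there.
Hence the $\phi_j$ are global sections of a line bundle of degree $\nu(t-2)$.

They do not all vanish. Suppose that they are multiples of one section. Then
\eqref{eq:sections} shows that this section, viewed in $K_A\otimes K_B^{-1}$,
has neither zeros nor poles. This gives $K_A\cong K_B$, contrary to the
assumption. So some quotient $\phi_i/\phi_j$ is a non-constant rational
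function of degree at most $\nu(t-2)$. On a smooth plane curve of degree
$k\ge2$, every non-constant rational function has degree at least $k-1$
\cite[Theorem~2.3.1]{Namba}.
\end{proof}

\subsection{Construction of certificates}

Let $\MM$ be the set of all $U^TU+\sum_jW_j^TAW_j$ in $\sym_k[x]$. Put
\[
  J=\{g\in\R[x]: gB=Y+BDB\text{ for some }Y\in\MM,\ D\in\sym_k[x]\}.
\]
This set is closed under addition and under multiplication by squares. It
contains all multiples of $f$, since $fB=B(\adj B)B$.

The next proof passes to a curve with compact real locus, as in \cite{Sch03}.
It then splits the unit as in the basic lemma of Kuhlmann, Marshall, and
Schwartz~\cite{KMS}.

\begin{lemma}\label{lem:J}
Let $Z\subset X$ be a non-empty finite set of non-real points that is closed
under conjugation. Let $w\in\R[x]$ vanish at the affine points of $Z$, but not
identically on $X$. Then $w^{2m}\in J$ for some $m\ge0$.
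\end{lemma}

\begin{proof}
Let $e\in\R^3$ satisfy $A[e],B[e]\succ0$. The Cayley--Hamilton theorem for
$B[e]^{-1/2}BB[e]^{-1/2}$ gives $h_eB=fB[e]+BDB$ for some $D\in\sym_k[x]$.
Moreover,
\[
  h_ef=\tr\bigl(A[e]^{1/2}(\adj A)\,A\,(\adj A)A[e]^{1/2}\bigr),
\]
so $h_efB[e]\in\MM$. Hence $h_e^2\in J$. Choose a basis of $\R^3$ consisting
of such vectors $e$, and call the resulting polynomials $h_1,h_2,h_3$. None of
them vanishes identically on $X$. By smoothness, they have no common zero on
its affine part.

Let $\OO$ be the ring of real rational functions on $X$ without poles outside
$Z$. It is the coordinate ring of an affine curve with compact real locus
$X(\R)$. Let $I_i$ be the ideal of all $p\in\OO$ such that $p/h_i$ has no
affine pole outside $Z$. The three ideals have no common zero. So there are
$p_j\in I_1\cup I_2\cup I_3$ and $a_j\in\OO$ with $\sum_ja_jp_j^2=1$.

The function $P=\sum_jp_j^2$ is positive on $X(\R)$. Choose $c\in\OO$
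uniformly close to $1/P$ on $X(\R)$. Then the functions
$\sigma_j=c+(1-cP)a_j$ are positive on $X(\R)$, and
$\sum_j\sigma_jp_j^2=1$. By Schm\"udgen's theorem~\cite{Schm}, a regular
function that is positive on the compact real locus of an affine variety is a
sum of squares. Therefore $1=\sum_i\tau_ih_i^2$ with sums of squares $\tau_i$
in $(\R[x]/(f))[1/w]$. Clearing denominators proves the claim.
\end{proof}

\begin{lemma}\label{lem:finish}
If $g\in J$ is positive on $S$, then $gB-\alpha B^2\in\MM$ for some
$\alpha>0$.
\end{lemma}

\begin{proof}
Write $gB=Y+BDB$ with $Y\in\MM$. Choose $b,g_0,K>0$ with $B\preceq bI$,
$g\ge g_0$, and $D\succeq-KI$ on $S$. For an integer $j\ge Kb/g_0$ put
\[
  q(u)=(1-u/b)^j,\qquad
  \theta(u)=\frac{1-q(u)^2}u=\frac1b\sum_{i=0}^{2j-1}(1-u/b)^i .
\]
On $[0,b]$ we have $\theta\ge1/b$ and $\theta\ge2jq^2/b$. Now
\[
  gB-q(B)Yq(B)=B\bigl(g\,\theta(B)+q(B)Dq(B)\bigr)B .
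\]
On $S$, the middle factor is at least
$\frac{g_0}{2b}I+(\frac{g_0j}b-K)q(B)^2\succeq\frac{g_0}{2b}I$.
Proposition~\ref{prop:psatz} gives the claim with $\alpha=g_0/(4b)$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:plane}(1) and (3))]
To (3): Suppose $\nu>0$. Let $Z$ be the set of non-real points at infinity,
and let $w=1$. The two lemmas give $B\in\MM$, which is (b). If (b) holds, then
$F\in M$, which gives (c). Clearly (c) implies (d), and (d) implies (a) by
part~(2).

\smallskip
\noindent To (1): Let $w=\tr\adj B$, which is positive on $S$. Let $Z$ be the
zero set on $X$ of the corresponding form of degree $k-1$. It is non-empty by
B\'ezout's theorem. It has no real point, because a real symmetric matrix of
rank one has nonzero trace. Put $y=B(x)z$. The two lemmas give $m\ge0$ and
$\alpha>0$ with
\[
  w^{2m}F-\alpha|y|^2\in M .
\]

At a complex point with $y=0$ and $s=1$, the matrix $\adj B$ is a nonzero
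multiple of $zz^T$, so $w\ne0$. By the Nullstellensatz, there are
$q\in\R[x,z]$ and $\xi\in\R[x,z]^k$ with $qw^m+\xi^Ty\equiv1$ modulo $s-1$.
Choose $c\in\R[x]$ uniformly close to $w^{-m}$ on $S$, and put
$p=c+(1-cw^m)q$. Then $1-pw^m\equiv(1-cw^m)\,\xi^Ty$. Since $F=z^Ty$, we get
\[
  F\equiv p^2\bigl(w^{2m}F-\alpha|y|^2\bigr)+y^TDy \pmod{s-1},
\]
where
\[
  D=\alpha p^2I+\tfrac12(1+pw^m)(1-cw^m)(\xi z^T+z\xi^T).
\]
As $c$ tends to $w^{-m}$, the matrix $D$ tends to $\alpha w^{-2m}I$, uniformly
on $S\times\{s=1\}$. So we may assume that $D$ is positive definite there. By
Proposition~\ref{prop:psatz} with $r=R=1$, we conclude that $F\in Q_t$ for
some $t$.
\end{proof}

\begin{rem}
If $\nu=0$, then Theorems~\ref{thm:upper} and~\ref{thm:plane} show that the
error on the annulus is positive at every order and is $O(t^C\rho^{2t})$. We
do not determine its exact decay in this case, and we do not claim that the
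bound in Theorem~\ref{thm:plane}(2) is attained.
\end{rem}

\end{document}
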